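# Digital control of negative imaginary systems: the step advance is necessary for controllers with exponentially fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** One discrete-time hybrid integrator-gain system (HIGS) stabilizes every minimal single-input single-output linear negative imaginary (NI) plant whose DC gain is below a given bound. To do so, it must act at the instant at which it measures. We show that, in a large class of controllers, nonlinear compensation cannot replace this step advance. Consider any nonconstant, time-invariant, strictly causal controller that is globally Lipschitz with exponentially fading memory. Then some sampled mass-spring-damper system, asymptotically stable and of arbitrarily small DC gain, has a nonconstant periodic motion in feedback with it. The same holds for a HIGS placed between stable linear filters whose product is nonzero and strictly proper. An example shows that the order of this plant cannot be bounded independently of the controller.

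## I. INTRODUCTION

A hybrid integrator-gain system (HIGS) integrates its input while keeping its output in a sector [1]. Its describing function has less phase lag than a linear filter with the same magnitude response. This has made it a candidate for the control of negative imaginary (NI) systems [2], [3], such as flexible structures with colocated force actuators and position sensors.

The NI property that survives zero-order hold (ZOH) sampling was identified in [4]. Shi and Petersen [5] combined it with the discrete-time HIGS of [6]. By their theorem, a HIGS with $0<\omega_h\le k_h$ stabilizes every minimal single-input single-output (SISO) linear NI plant with finite DC gain $G(1)<1/k_h$, whatever its order. A multivariable version is given in [7]. These controllers are *step-advanced*: the input $u_k$ depends on the measurement $y_k$ taken at the same instant. A processor that needs one sampling period for its computation can use only $y_{k-1},y_{k-2},\dots$. We ask whether the guarantee of [5] can be kept under this restriction.

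For linear controllers, the obstruction is familiar. Discrete-time passivity requires direct feedthrough [8], and small delays can destroy boundary damping [9]. The converse passivity and NI theorems [10], [11] turn a wrong phase at one frequency into a destabilizing resonance. This argument does not extend to nonlinear controllers, which can predict a sinusoid of unknown frequency exactly and so have the correct phase at every frequency. Converse theorems beyond the linear time-invariant case, such as [12], [13], allow nonlinear or time-varying uncertainty and concern finite-gain stability. They do not provide a single linear time-invariant plant on which convergence fails.

In this paper, we prove that such a plant exists.

- Theorem 1 treats the HIGS of [5], with any positive parameters, between stable linear filters whose product is nonzero and strictly proper.
- Theorem 2, the main result, treats every nonconstant, time-invariant, strictly causal controller that is globally Lipschitz with exponentially fading memory.
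- Theorem 3 shows that a controller in the latter class does stabilize all minimal SISO linear NI plants with given bounds on order and DC gain.

In Theorems 1 and 2, the plant is damped, its DC gain is as small as we wish, and the unforced loop has an exact periodic solution. No stability margin or uniformity over plants is assumed.

The proof of Theorem 2 uses the classical ideas of Gaussian-input describing functions [14] and Wiener chaos [15]. A fixed point argument gives a random input on which the controller supplies energy to every chaos component present. We then turn this input into a periodic signal.

Section II describes the plants and controllers. Section III proves the two impossibility theorems, Section IV gives the example, and Section V concludes.

*Notation:* The imaginary unit is $j$, and a bar denotes conjugation. For a $T$-periodic sequence and $z^T=1$, we write $\hat y(z)=T^{-1}\sum_{k=0}^{T-1}y_kz^{-k}$. The increment of the control input is $v_k=u_k-u_{k-1}$. For a random variable, $\|g\|^2=E|g|^2$. Time is scaled so that the sampling period is one.

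## II. PRELIMINARIES

### A. Discrete-time NI systems

Consider the SISO plant
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad \det(I-A)\ne0,\tag{1}$$
with transfer function $G(z)$. Following [4], we call it NI if some $V(x)=\frac12x^TPx$ with $P=P^T>0$ satisfies
$$V(x_{k+1})-V(x_k)\le u_k(y_{k+1}-y_k)\tag{2}$$
for all states and inputs.

**Lemma 1** [4]. *Inequality (2) holds if and only if $A^TPA\le P$ and $C=B^T(I-A)^{-T}P$.*

**Definition 1.** A *damped structure* is the ZOH discretization of a finite sum
$$\sum_i\frac{g_i|p_i|^2}{(s-p_i)(s-\bar p_i)},$$
where $g_i>0$ and the $p_i$ are distinct, with $\operatorname{Re}p_i<0$ and $0<\operatorname{Im}p_i<\pi$.

This is a colocated mass-spring-damper system in modal form. Its sampled transfer function is
$$G(z)=\sum_ig_i\left(\frac{\varrho(p_i)}{z-e^{p_i}}+\frac{\overline{\varrho(p_i)}}{z-e^{\bar p_i}}\right),\qquad \varrho(p)=\frac{\bar p\,(e^p-1)}{p-\bar p}.\tag{3}$$
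It is minimal and asymptotically stable, and $G(1)=\sum_i g_i$. Its mechanical energy satisfies (2).

### B. Controllers without a step advance

The HIGS of [5], [6], with input $e$, output $h$ and parameters $\omega_h,k_h>0$, can be written as
$$p_k=h_{k-1}+\omega_he_k,\qquad h_k=\begin{cases}p_k,&\text{if }p_ke_k\ge p_k^2/k_h,\\ k_he_k,&\text{otherwise.}\end{cases}\tag{4}$$
The two cases are the integrator mode and the gain mode. We also use a quantitative form of fading memory [16].

**Definition 2.** A *strictly causal controller with exponentially fading memory* is a law
$$u_k=\phi(y_{k-1},y_{k-2},\dots)\tag{5}$$
such that, for some $c>0$ and $0<\lambda<1$ and all bounded real sequences $w,w'$,
$$|\phi(w)-\phi(w')|\le c\sum_{l\ge1}\lambda^l|w_l-w_l'|.\tag{6}$$

For example, let $\tilde x_{k+1}=\tilde f(\tilde x_k,y_k)$ and $u_k=\tilde h(\tilde x_k)$, where $\tilde f,\tilde h$ are globally Lipschitz and $\tilde f$ is a uniform contraction in $\tilde x$. The bounded two-sided trajectories of this system obey such a law.

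The class contains all stable strictly proper linear filters and all Lipschitz functions of finitely many past samples. It also contains the delayed leaky HIGS, in which $\tilde f$ projects $\lambda\tilde x+\omega_hy$ onto the interval between $0$ and $k_hy$. It is closed under series and parallel connection. The element (4) is discontinuous, so we treat it separately.

## III. MAIN RESULTS

### A. Construction of a plant from a periodic signal

**Lemma 2.** *Let $g>0$, and let $z_i=e^{j\theta_i}$, $1\le i\le n$, with distinct $\theta_i\in(0,\pi]$. Suppose the numbers $G_i\ne0$ satisfy $\operatorname{Re}[(1-z_i^{-1})/G_i]<0$, with $G_i$ real if $z_i=-1$. Then a damped structure of order $2n+2$ has $G(1)=g$ and $G(z_i)=G_i$ for all $i$.*

*Proof.* In (3), take
$$g_0=g-n\epsilon,\quad p_0=\epsilon(-1+j),\qquad g_i=\epsilon,\quad p_i=j\theta_i-\epsilon\nu_i,$$
with $\operatorname{Re}\nu_i>0$. If $\theta_i=\pi$, restrict $\nu_i$ to the form $t(1+j)$ with $t>0$.

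The values $G(z_i)$ extend smoothly in $(\epsilon,\nu)$ to $\epsilon=0$. Since $\varrho(p_0)=O(\epsilon)$ and $\varrho(j\theta_i)=(1-z_i)/2$, the value at $\epsilon=0$ is $-(1-z_i^{-1})/(2\nu_i)$ if $\theta_i<\pi$, and $-1/t$ if $\theta_i=\pi$. By hypothesis, we can choose the parameters so that these values equal $G_i$. Their real Jacobian with respect to the parameters is nonsingular. The implicit function theorem gives the structure for small $\epsilon>0$. ∎

**Definition 3.** A pair $(y,u)$ of real $T$-periodic sequences is *active* if $y\ne0$, $\hat y(1)=0$, and
$$\operatorname{Re}\big(\overline{\hat y(z)}\,\hat v(z)\big)<0\quad\text{whenever }z\ne1\text{ and }\hat y(z)\ne0.\tag{7}$$

Thus the controller does positive work at every frequency present in $y$.

**Lemma 3.** *Suppose a controller has a $T$-periodic response $u$ that depends continuously on its $T$-periodic input $y$ in an open set. Suppose one such pair is active. Then, for every $\gamma>0$, its interconnection with some damped structure with $G(1)<\gamma$ has a nonconstant periodic solution.*

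*Proof.* Consider the nonconstant $y$ in the open set that satisfy (7) and have either $\hat y(1)=0$ or $\hat u(1)/\hat y(1)>1/\gamma$. Choose one with the largest number of nonzero Fourier coefficients.

Suppose $\hat y(z)=0\ne\hat u(z)$. If $z\ne1$, change $\hat y(z)$ to $-\epsilon\hat v(z)$, and make the conjugate change at $\bar z$. If $z=1$, change it to $\epsilon\hat u(1)$. For small $\epsilon>0$, continuity shows that the new signal satisfies all the conditions. This contradicts maximality.

Hence $\hat y$ and $\hat u$ have the same support. By Lemma 2, a damped structure has $G=\hat y/\hat u$ on this support. If $\hat y(1)=0$, we take $G(1)=\gamma/2$. The periodic response of this plant to $u$ is $y$. ∎

### B. A HIGS with delay and linear compensation

**Theorem 1.** *Let $J_1,J_2$ be proper real-rational filters with all poles in the open unit disc, and suppose $J_1J_2$ is nonzero and strictly proper. Let the controller be (4) with $e=J_1y$ and $u=J_2h$. For all $\omega_h,k_h,\gamma>0$, there is a damped structure with $G(1)<\gamma$ for which the closed loop has nonconstant periodic solutions of arbitrarily small amplitude.*

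*Proof.* The function $\Phi(q)=(1-q)J_1(1/q)J_2(1/q)$ is nonconstant and analytic near the closed unit disc, and $\Phi(0)=\Phi(1)=0$. By the open mapping theorem, its least real value on the disc is negative and is attained on the boundary. Thus $\Phi(e^{-j\theta^*})<0$ for some $\theta^*\in(0,\pi]$.

Take $\theta=\pi t/n$ near $\theta^*$, where $n$ is a large prime and $0<t<n$ is odd. Let $y$ be the sinusoid for which $e_k=\sin\theta k$. The update (4) is odd and gives $h_k=0$ when $e_k=0$. Hence there is a response with $h_0=0$ and $h_{k+n}=-h_k$.

***Step 1.*** *The pair is active.* Put $\rho=\hat h(e^{j\theta})/\hat e(e^{j\theta})$. In both modes,
$$|h_k|\le k_h|e_k|,\qquad e_kh_k\ge \frac{h_k^2}{k_h},\qquad |e_k|\le\frac{|h_k|}{k_h}+\frac{|h_k-h_{k-1}|}{\omega_h}.$$
Summing over a period gives $|\rho|\le k_h$ and
$$\operatorname{Re}\rho=\frac{\sum e_kh_k}{\sum e_k^2}\ge\frac1{k_h}\Big(\frac1{k_h}+\frac2{\omega_h}\Big)^{-2}.$$
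These bounds do not depend on $\theta$. Therefore $\hat v/\hat y=\Phi(e^{-j\theta})\rho$ has negative real part when $\theta$ is close to $\theta^*$.

***Step 2.*** *The response is locally continuous.* The update (4) is continuous wherever $p_k\ne0$. For $0<k<n$,
$$p_k/\omega_h=(k_h/\omega_h)e_i+e_{i+1}+\dots+e_k,$$
where $i$ is the last gain-mode time in $(0,k)$, or $0$ if there is none. The number $\zeta=-e^{j\theta}$ is a primitive $n$th root of unity, and
$$2j\sum_{l=1}^{n-1}a_le_l=\sum_{l=1}^{n-1}(-1)^l(a_l+a_{n-l})\zeta^l .$$
Since $\zeta,\dots,\zeta^{n-1}$ are linearly independent over $\mathbb Q$, this sum is nonzero for nonnegative rationals $a_l$ that are not all zero. So $p_k=0$ forces $k_h/\omega_h$ to be an irrational element of $\mathbb Q(\zeta)$. These fields intersect only in $\mathbb Q$ for distinct primes, so this can happen for at most one $n$. We exclude that prime.

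Then $p_n=h_{n-1}\ne0$ as well, so $p_k\ne0$ for all $k$. For any $2n$-periodic $e'$ near $e$, start from $h_0'=k_he_0'$. The next $2n$ steps depend continuously on $e'$. The last is in the gain mode, because $e_{2n}=0\ne p_{2n}$. Hence the response is periodic.

Lemma 3 now gives a nonconstant periodic solution. The loop is homogeneous, so every multiple of it is also a solution. ∎

### C. General controllers with exponentially fading memory

**Theorem 2.** *Let $\phi$ be nonconstant and satisfy (6). For every $\gamma>0$, there is a damped structure with $G(1)<\gamma$ whose interconnection with the controller (5) has a nonconstant periodic solution.*

A constant input does not stabilize an undamped oscillator. Theorem 2 therefore has the following consequence.

**Corollary 1.** *For any $\gamma>0$, no controller of Definition 2 globally asymptotically stabilizes all minimal NI plants (1) with $G(1)<\gamma$.*

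If $\phi$ is positively homogeneous, scaling the solution shows that local asymptotic stability fails too. We prove the theorem after some preparation and three lemmas.

*Normalization.* The increments are $v_k=f(y_{k-1},y_{k-2},\dots)$, where
$$f(w)=\phi(w_1,w_2,\dots)-\phi(w_2,w_3,\dots).$$
If $f\equiv0$, then prefixing zeros to $w$ does not change $\phi(w)$, and (6) makes $\phi$ constant. Thus $f\not\equiv0$. By truncation, $f(w^*)\ne0$ for some $w^*$ supported in a finite set $\{1,\dots,m_0\}$.

The function $f$ satisfies a bound of the form (6) with weights $c_l=c\lambda^l$. After enlarging $c$ by a factor $1/(1-\lambda)$, the same weights apply to its restriction to $N$-periodic sequences, viewed as a function of $N$ variables. Multiplying $\phi$ by a positive number does not affect the existence of active pairs. We may therefore assume $\sum_lc_l\le1$ while constructing one.

*Gaussian inputs.* An integer $K\ge2$ will be fixed in Lemma 4. Let $M=8K+1$, let $L$ be a large odd integer, and put $N=ML$. Let $\Omega$ be the group of $N$th roots of unity. We call the $M$ cosets of its subgroup of order $L$ *blocks*. The mean of $\zeta^l$ over a block is zero unless $L$ divides $l$.

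Take independent standard Gaussians $Z_\zeta$, complex for $\zeta\in\Omega$ with $\operatorname{Im}\zeta>0$ and real for $\zeta=1$. Put $Z_{\bar\zeta}=\bar Z_\zeta$. The substitution $Z_\zeta\mapsto\zeta Z_\zeta$ defines a unitary operator $U$, which represents a one-step delay.

For $\alpha=(\zeta_1,\dots,\zeta_r)\in\Omega^r$, let $z_\alpha=\zeta_1\cdots\zeta_r$. Let $H_\alpha$ be the Wick product, that is, $Z_{\zeta_1}\cdots Z_{\zeta_r}$ minus its orthogonal projection onto polynomials of lower degree. Write $g[\alpha]=E(g\bar H_\alpha)$ and $\partial_\zeta=\partial/\partial Z_\zeta$, using Wirtinger derivatives for $\zeta\neq1$. The coefficients $g[\alpha]$ are symmetric in the entries of $\alpha$, and the standard Hermite identities [15] read
$$\begin{gathered}g=\sum_{r\ge0}\frac1{r!}\sum_{\alpha\in\Omega^r}g[\alpha]H_\alpha,\qquad E(g\bar h)=\sum_{r\ge0}\frac1{r!}\sum_{\alpha\in\Omega^r}g[\alpha]\overline{h[\alpha]},\\ (\partial_\zeta g)[\beta]=g[\zeta,\beta],\qquad (Ug)[\alpha]=z_\alpha g[\alpha].\end{gathered}\tag{8}$$

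For real $\xi\in L^2$, define
$$\mathcal V(\xi)=N^{-K}f(N^KU\xi,N^KU^2\xi,\dots).$$
The map $\mathcal V$ is $1$-Lipschitz in $L^2$. Since $\mathcal V(\xi)$ has the form $u-Uu$,
$$E\mathcal V(\xi)=0,\qquad E\big(\mathcal V(\xi)Z_1\big)=0.\tag{9}$$

For $0\le\eta\le1/N$, let $\mathcal S_\eta$ be the set of probability vectors $s$ on $\Omega$ such that $s_\zeta=s_{\bar\zeta}\ge\eta$ and every block has mass at most $1/(2K)$. This set is convex and compact, and it contains the uniform vector. Put
$$a_\zeta=\sqrt{s_\zeta},\qquad X=\sum_{\zeta\in\Omega}a_\zeta Z_\zeta .$$
The first lemma shows that the controller cannot ignore such an input.

**Lemma 4.** *There are $K\ge2$ and $C_0$, depending only on $\phi$, such that $\|\mathcal V(X)\|\ge e^{-C_0\log^2N}$ for all large $L$ and all $s\in\mathcal S_0$.*

*Proof.* The blocks of mass less than $1/(2M)$ carry at most half of the total mass. Hence there are at least $K$ other blocks, and so there are distinct $\zeta_1,\dots,\zeta_K$ with $s_{\zeta_i}\ge1/(2N)$.

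We approximate $w^*$ using these frequencies, by Walsh's method of rational interpolation [17]. Fix $\rho\in(\lambda,1)$, and put
$$W(z)=\sum_lw_l^*z^l,\qquad \Theta(z)=\prod_{i=1}^K\frac{z-\rho^2\bar\zeta_i}{1-\zeta_iz}.$$
We have $|\Theta|=\rho^K$ on $|z|=\rho$, and $|1/\Theta|\le\big(\frac{K+1}{K-1}\big)^K\le9$ on $|z|=K$. Let $Q$ be the polynomial part of $W/\Theta$ at infinity. Cauchy's estimate on $|z|=K$ gives $|Q|\le18\|w^*\|_1K^{m_0}$ on the closed unit disc.

The function $W-\Theta Q$ vanishes at infinity, so
$$W-\Theta Q=\sum_{i=1}^K\frac{\tau_i}{1-\zeta_iz}.$$
For fixed $K$, we have $\tau_i=O(N^{K-1})$, since the $\zeta_i$ are at least $4/N$ apart. Put $h_l=\operatorname{Re}\sum_i\tau_i\zeta_i^l$. Cauchy's estimate on $|z|=\rho$ gives
$$|h_l-w_l^*|\le18\|w^*\|_1K^{m_0}\rho^{K-l}.$$
Let $\epsilon=|f(w^*)|/3$. We fix $K$ so large that $\sum_lc_l|h_l-w_l^*|\le\epsilon$.

The symmetric event $\mathcal E=\{\sum_lc_l|N^KU^lX|\le\epsilon\}$ contains the event
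$$|U^lX|\le\epsilon'N^{-K}\lambda^{-l/2}\quad\text{for all }l\ge1,$$
for a fixed $\epsilon'>0$. Šidák's inequality [18] states that the probability of an intersection of symmetric slabs under a centered Gaussian law is at least the product of their probabilities. Each $U^lX$ is standard normal. The first $O(\log N)$ factors are each at least a constant times $N^{-K}$, and the product of the rest is bounded below. Thus $\Pr(\mathcal E)\ge e^{-O(\log^2N)}$.

Finally, $h_l=N^K\sum_\zeta a_\zeta\zeta^lZ^*_\zeta$ for a deterministic conjugate-symmetric vector $Z^*$ with $|Z^*|=O(1)$. By symmetry of $\mathcal E$, its translate by $Z^*$ has probability at least $e^{-|Z^*|^2/2}\Pr(\mathcal E)$. On this translate, $|\mathcal V(X)|\ge\epsilon N^{-K}$. ∎

**Lemma 5.** *If $t_0,\dots,t_r\in\mathbb C$ have sum $t$, with $r\geq1$, then*
$$|t_0t_1|\le(4r+1)\max_i|t_i||t-t_i|.$$

*Proof.* We bound all products of two terms with distinct indices. The case in which all terms vanish is trivial. After relabeling and scaling, assume $t_0=1$ has the largest modulus. Let $\epsilon$ be the maximum on the right. Then $|t-1|\le\epsilon$, so $|t_i||1-t_i|\le2\epsilon$. Hence each $t_i$ is within $4\epsilon$ of $0$ or $1$. If $|t_i|\le4\epsilon$ for all $i\ge1$, we are done. Otherwise,
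$$1-4r\epsilon\le\operatorname{Re}(t-1)\le\epsilon,$$
and every product is at most $1\le(4r+1)\epsilon$ in modulus. ∎

The next lemma is the Gaussian counterpart of an active pair.

**Lemma 6.** *For large $L$, there is a nonzero real polynomial $\xi$ in the variables $Z_\zeta$, $\zeta\ne1$, such that $E\xi=0$ and $v=\mathcal V(\xi)$ satisfies*
$$\operatorname{Re}\big(\overline{\xi[\alpha]}\,v[\alpha]\big)<0\quad\text{whenever }\xi[\alpha]\ne0.\tag{10}$$

*Proof.* Put
$$R=\lceil e^{L^{1/3}}\rceil,\qquad \delta=e^{-L^{1/2}},$$
and take $0<\eta\le1/N$. All implied constants below depend only on $\phi$.

***Step 1.*** *A fixed point.* Let $\mathcal M$ be the set of symmetric functions $\mu$ on tuples of length $2,\dots,R$ that satisfy $\mu(\bar\alpha)=\overline{\mu(\alpha)}$ and $|\mu(\alpha)-1|\le1$. For $(s,\mu)\in\mathcal S_0\times\mathcal M$, consider
$$\xi=X+Y,\qquad v=\mathcal V(\xi),\qquad Y=-\delta\sum_{r=2}^R\frac1{r!}\sum_{\alpha\in\Omega^r}\mu(\alpha)v[\alpha]H_\alpha .\tag{11}$$
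The equation for $Y$ is a contraction with constant $2\delta\le1/2$. Its unique solution is a real polynomial that depends continuously on $(s,\mu)$.

For $s\in\mathcal S_\eta$, define
$$g_\zeta=\frac{\partial_\zeta v}{a_\zeta},\qquad d_\zeta=\operatorname{Re}Eg_\zeta=\frac{\operatorname{Re}v[\zeta]}{a_\zeta},\qquad b_\zeta=1-2K\,s(\text{block of }\zeta)\in[0,1].$$
For a frequency $\zeta$ and a tuple $\beta$, write $\zeta'=\overline{\zeta z_\beta}$. For fixed $\beta$, the map $\zeta\mapsto\zeta'$ permutes both $\Omega$ and the blocks. Put
$$m(\zeta,\beta)=g_\zeta[\beta]\overline{g_{\zeta'}[\beta]}=\frac{v[\zeta,\beta]\,\overline{v[\zeta',\beta]}}{a_\zeta a_{\zeta'}},\qquad \kappa(\alpha)=\sum_{i=1}^rb_{\zeta_i}m(\zeta_i,\alpha^{(i)}),$$
where $\alpha^{(i)}$ is $\alpha$ with its $i$th entry removed. Both $d$ and $\kappa$ are continuous in $(s,\mu)$.

Assign to $(s,\mu)$ the set of $(\tilde s,\tilde\mu)\in\mathcal S_\eta\times\mathcal M$ for which $\tilde s$ minimizes $\sum\tilde s_\zeta d_\zeta$ and $\tilde\mu$ maximizes $\operatorname{Re}\sum\tilde\mu(\alpha)\kappa(\alpha)$. This correspondence on a compact convex set has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point, which we now use. The function $1+\bar\kappa/|\kappa|$, taken to be $1$ where $\kappa=0$, belongs to $\mathcal M$ and maximizes each term. Hence
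$$\operatorname{Re}\big(\mu(\alpha)\kappa(\alpha)\big)=\operatorname{Re}\kappa(\alpha)+|\kappa(\alpha)|.\tag{12}$$

We claim that, for large $L$ and every $\eta$,
$$d_\zeta\le-\delta^2\quad\text{whenever }s_\zeta>\eta.\tag{13}$$
Suppose this fails at some frequency. We can move a little mass from that frequency and its conjugate to any conjugate pair with $b_\zeta>0$. Since $s$ is a minimizer and $d_{\bar\zeta}=d_\zeta$,
$$d_\zeta>-\delta^2\quad\text{whenever }b_\zeta>0.\tag{14}$$
Steps 2–5 show that (14) contradicts Lemma 4.

***Step 2.*** *Derivatives.* There are real random variables $D_l$ with $|D_l|\le c_l$ such that, for all $\zeta$,
$$\partial_\zeta v=\sum_{l=1}^ND_l\,\zeta^l\big(a_\zeta+U^l\partial_\zeta Y\big).\tag{15}$$
For smooth $f$ this is the chain rule. In general, mollify $f$ as a function of $N$ variables, evaluate its partial derivatives along the input, and take a weak-* limit.

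By (8) and (11), $\|\partial_\zeta Y\|\le2\delta\|\partial_\zeta v\|$. By (15), $\|\partial_\zeta v\|\le a_\zeta+\|\partial_\zeta Y\|$. Therefore
$$\|\partial_\zeta Y\|\le4\delta a_\zeta,\qquad \|g_\zeta\|\le2,\qquad \Big\|g_\zeta-\sum_lD_l\zeta^l\Big\|\le4\delta.\tag{16}$$
Introduce the polynomials
$$F_\beta(z)=\sum_{l=1}^ND_l[\beta]z^l,\qquad q_\beta(z)=F_\beta(z)\sum_{l=1}^N\overline{D_l[\beta]}(z_\beta z)^l .$$
Then $q_\beta(\zeta)=F_\beta(\zeta)\overline{F_\beta(\zeta')}$. *Because the controller is strictly causal, these polynomials have no constant term.*

We abbreviate
$${\sum_\beta}'=\sum_{r=1}^{R-1}\frac1{r!}\sum_{\beta\in\Omega^r},\qquad \langle\,\cdot\,\rangle=\frac1N\sum_{\zeta\in\Omega}{\sum_\beta}'(\,\cdot\,).$$
By (16), $\langle|g_\zeta[\beta]-F_\beta(\zeta)|^2\rangle\le16\delta^2$, and the same holds with $\zeta'$ in place of $\zeta$. The Cauchy–Schwarz inequality gives
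$$\langle|m(\zeta,\beta)-q_\beta(\zeta)|\rangle=O(\delta).\tag{17}$$
Let $\tau_\beta$ be the sum of the moduli of the coefficients of $q_\beta$ of degree at least $L$. Then
$${\sum_\beta}'\tau_\beta\le\sum_{l+l'\ge L}c_lc_{l'}=O(L\lambda^L)=O(\delta^2).\tag{18}$$

***Step 3.*** *The polynomials $q_\beta$ are small.* Taking expectations in (15) and using (8) and (11), we obtain
$$Eg_\zeta=F_\emptyset(\zeta)-\delta{\sum_\beta}'\mu(\zeta,\beta)\,g_\zeta[\beta]\,\overline{F_\beta(\zeta')}.$$
Multiply by $b_\zeta$, average over $\zeta$, and take real parts. Since $b$ is constant on blocks, the first term contributes $O(\lambda^L)$. Replacing $F_\beta(\zeta')$ by $g_{\zeta'}[\beta]$ changes the second by $O(\delta^2)$. Symmetrizing over the entries of $(\zeta,\beta)$ and applying (12) gives
$$\frac1N\sum_\zeta b_\zeta d_\zeta=-\delta\big(\operatorname{Re}\langle b_\zeta m\rangle+\Gamma\big)+O(\delta^2),\qquad \Gamma=\frac1N\sum_{r=2}^R\frac1{r!}\sum_{\alpha\in\Omega^r}|\kappa(\alpha)|.$$
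The mean of $q_\beta$ on any block has modulus at most $\tau_\beta$. Thus $\langle b_\zeta m\rangle=O(\delta)$ by (17) and (18). Now (14) implies $\Gamma=O(\delta)$.

We next rule out cancellation within $\kappa(\alpha)$. Extend $\alpha=(\zeta_1,\dots,\zeta_r)$ by $\zeta_0=\bar z_\alpha$, so that $\zeta_0\cdots\zeta_r=1$. Let $V_i$ be the coefficient of $v$ at the tuple obtained by omitting $\zeta_i$. Put $t_i=b_{\zeta_i}V_i/a_{\zeta_i}$ and $t=\sum_{i=0}^rt_i$. Then
$$m(\zeta_i,\alpha^{(i)})=\frac{V_0\bar V_i}{a_{\zeta_i}a_{\zeta_0}},\qquad b_{\zeta_0}\kappa(\alpha)=t_0\,\overline{(t-t_0)}.$$
The set of extended tuples is invariant under permutations of all $r+1$ entries. Hence, for every $i$,
$$\sum_\alpha|t_i||t-t_i|\le\sum_\alpha|\kappa(\alpha)|.$$
Lemma 5 now gives
$$\langle b_\zeta b_{\zeta'}|m|\rangle=\frac1N\sum_{r=2}^R\frac1{(r-1)!}\sum_{\alpha\in\Omega^r}|t_0t_1|\le R(R+1)(4R+1)\Gamma=O(R^3\delta).\tag{19}$$

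Fewer than $4K$ blocks have $b<1/2$, and there are $8K+1$ blocks. For each $\beta$, we can therefore choose a block on which $b_\zeta b_{\zeta'}\ge1/4$. Let $\sigma_\beta$ be the mean of $|q_\beta|$ on it. By (17) and (19), $\sum_\beta'\sigma_\beta=O(R^3\delta)$.

Fourier inversion on this block bounds the sum of the moduli of the coefficients of degree less than $L$ by $L\sigma_\beta+\tau_\beta$. Writing $\|\cdot\|_\infty$ for the maximum on the unit circle, we conclude that
$${\sum_\beta}'\|q_\beta\|_\infty\le{\sum_\beta}'(L\sigma_\beta+2\tau_\beta)=O(LR^3\delta).\tag{20}$$

***Step 4.*** *The low-degree parts of the $D_l$ are small.* Put $\Lambda_\beta=\sum_l|D_l[\beta]|$. Minkowski's inequality gives $\sum'_\beta\Lambda_\beta^2\le1$.

Suppose $F_\beta\ne0$. The two factors of $q_\beta$ have the same mean logarithmic modulus on the unit circle. So the mean of $\log|F_\beta|$ is at most $\frac12\log\|q_\beta\|_\infty$. The function $\log(|F_\beta|/\Lambda_\beta)$ is subharmonic and nonpositive in the disc, and the Poisson kernel at radius $1/2$ is at least $1/3$. Therefore
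$$|F_\beta(z)|^2\le\Lambda_\beta^{4/3}\|q_\beta\|_\infty^{1/3}\qquad(|z|=1/2).$$
This also holds if $F_\beta=0$. Cauchy's estimate, Hölder's inequality and (20) give
$${\sum_\beta}'|D_l[\beta]|^2=O\big(4^l(LR^3\delta)^{1/3}\big).\tag{21}$$

To bound $ED_l$, take a block with $b>0$. On it, $\operatorname{Re}F_\emptyset\ge-5\delta$ by (14) and (16), while the mean of $F_\emptyset$ is $O(\lambda^L)$. Thus the mean of $|\operatorname{Re}F_\emptyset|$ is $O(\delta)$. For $1\le l<L/2$, the mean of $2\zeta^{-l}\operatorname{Re}F_\emptyset(\zeta)$ equals $ED_l+O(\lambda^{L/2})$. Hence $ED_l=O(\delta)$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $R$. Use the last estimate and (21) for $l\le L^{1/3}$, and use $|D_l|\le c_l$ for larger $l$. By the choice of $R$ and $\delta$,
$$\sum_l\|\Pi D_l\|=O\big(2^{L^{1/3}}(LR^3\delta)^{1/6}+\lambda^{L^{1/3}}\big)=O\big(\lambda^{L^{1/3}}\big).\tag{22}$$

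***Step 5.*** *The contradiction.* By (8), the component $v^{(r)}$ of $v$ of Hermite degree $r$ satisfies $\sum_\zeta\|\partial_\zeta v^{(r)}\|^2=r\|v^{(r)}\|^2$. Since $Ev=0$, (16) gives
$$\|v\|^2\le\sum_\zeta s_\zeta\Big(\|\Pi g_\zeta\|^2+\frac{\|g_\zeta\|^2}R\Big)\le\Big(\sum_l\|\Pi D_l\|+4\delta\Big)^2+\frac4R .$$
Also, $\|\mathcal V(X)\|\le\|v\|+\|Y\|\le2\|v\|$. By (22), $\|\mathcal V(X)\|=O(e^{-c'L^{1/3}})$ for some $c'>0$. Since $N=ML$ with $M$ fixed, this contradicts Lemma 4 for large $L$, uniformly in $\eta$. This proves (13).

***Step 6.*** *Removal of $\eta$.* Fix such an $L$, and let $\eta\to0$ along a sequence for which $(s,\mu)$ converges. The limiting solution of (11) has $E\xi=0$ and $\|X\|=1$. It also satisfies $\operatorname{Re}v[\zeta]\le-\delta^2a_\zeta$ whenever $a_\zeta>0$. This is (10) in degree one.

In higher degrees, $\xi[\alpha]=-\delta\mu(\alpha)v[\alpha]$ for $2\le r\le R$. Every nonzero point of the disc $|\mu-1|\le1$ has positive real part, so (10) holds there too. Finally, (9) forces $a_1=0$, and then (16) gives $\partial_1Y=0$. Thus $\xi$ does not involve $Z_1$. ∎

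*Proof of Theorem 2.* We convert the polynomial of Lemma 6 into an active pair.

***Step 1.*** *Finitely many phases.* For $\operatorname{Im}\zeta>0$ and $1\le i\le n$, take independent variables $e_{\zeta,i}$, uniform on the unit circle. Put $e_{\bar\zeta,i}=\bar e_{\zeta,i}$. On the torus of these variables, let $U$ act by $e_{\zeta,i}\mapsto\zeta e_{\zeta,i}$. For tuples with no entry equal to $1$, define
$$H_\alpha^n=n^{-r/2}\sum_{i_1,\dots,i_r\text{ distinct}}e_{\zeta_1,i_1}\cdots e_{\zeta_r,i_r}.$$
Then $UH_\alpha^n=z_\alpha H^n_\alpha$.

As $n\to\infty$, these variables converge jointly in distribution to the $H_\alpha$, with bounded moments of every order. This is the classical limit theorem for symmetric statistics [19]. To verify it here, use inclusion–exclusion to write $H^n_\alpha$ as a sum over partitions of $\{1,\dots,r\}$, in which a part $I$ contributes the factor
$$(-1)^{|I|-1}(|I|-1)!\;n^{-|I|/2}\sum_{i=1}^n\prod_{l\in I}e_{\zeta_l,i}.$$
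The singleton factors converge jointly to the $Z_{\zeta_l}$ and have bounded moments. The other factors are bounded. Those of pairs tend to $-E(Z_{\zeta_l}Z_{\zeta_{l'}})$, and the rest tend to zero. The limit is Wick's formula for $H_\alpha$.

Obtain $\xi^n$ from $\xi$ by replacing each $H_\alpha$ with $H^n_\alpha$, and put $v^n=\mathcal V(\xi^n)$. Then $v^n$ is the same Lipschitz function of the $H_\alpha^n$ as $v$ is of the $H_\alpha$. Hence
$$E\big(v^n\overline{H^n_\alpha}\big)\to v[\alpha].$$

Consider a character $\chi=\prod_le_{\zeta_l,i_l}$ with distinct $i_l$. Its Fourier coefficient in $\xi^n$ is $n^{-r/2}\xi[\alpha]$. Its coefficient in $v^n$ does not depend on the choice of the $i_l$, because $v^n$ is invariant under permutations of the second index. That coefficient is therefore a positive multiple of $E(v^n\overline{H_\alpha^n})$.

Only finitely many $\alpha$ occur in $\xi$. By (10), we can fix $n$ so that
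$$\operatorname{Re}\big(\overline{E(\xi^n\bar\chi)}\,E(v^n\bar\chi)\big)<0\tag{23}$$
for every character $\chi$ occurring in $\xi^n$. These characters form a finite nonempty set, and none is trivial.

***Step 2.*** *A periodic orbit.* On the torus, $U$ is translation by a point $\omega$. Points of finite order are dense, and the kernel of each nontrivial character is closed and nowhere dense. We can therefore choose points $\omega_\nu\to\omega$, of finite orders $T_\nu$, such that each nontrivial character eventually differs from $1$ at $\omega_\nu$. By Weyl's criterion, the cyclic groups they generate become equidistributed.

Set $y_k=N^K\xi^n(\omega_\nu^{-k})$, which is real and $T_\nu$-periodic. By uniform continuity of $\xi^n$ and summability of the $c_l$, the controller increments satisfy
$$v_k=N^Kv^n(\omega_\nu^{-k})+o(1),$$
uniformly in $k$. For large $\nu$, the characters of $\xi^n$ take distinct values, all different from $1$, at $\omega_\nu$. Thus the nonzero Fourier coefficients of $y$ are exactly $N^KE(\xi^n\bar\chi)$, at the points $z=\chi(\omega_\nu)^{-1}$. The corresponding coefficients $\hat v(z)$ tend to $N^KE(v^n\bar\chi)$. By (23), the pair $(y,u)$ is active for large $\nu$.

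Finally, undo the positive scaling of $\phi$. The periodic response of (5) is continuous in $y$ by (6), so Lemma 3 completes the proof. ∎

## IV. EXAMPLE

A nonzero, stable, strictly proper linear controller $J(z)$ already fails on a damped structure of order four. Indeed, as in the proof of Theorem 1, $(1-z^{-1})J(z)$ is negative at some point of the unit circle, and Lemma 2 gives a plant with $GJ=1$ there. We now show that no such bound on the order holds for nonlinear controllers.

Fix $n\ge1$ and $\gamma>0$, and put $m=2n+2$. Consider all real sequences $p$ that satisfy a linear recurrence of order $n+1$ with characteristic roots in the closed unit disc. Let $\Sigma$ be the set of their segments $(\sigma_0,\dots,\sigma_m)=(p_m,\dots,p_0)$.

The difference of two such sequences satisfies a monic recurrence of order $m$ with coefficients bounded by $2^m$. Therefore
$$|\sigma_0-\sigma_0'|\le2^m\sum_{l=1}^m|\sigma_l-\sigma_l'|\qquad(\sigma,\sigma'\in\Sigma).$$
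It follows that McShane's extension [20],
$$\psi(w)=\inf_{\sigma\in\Sigma}\Big(\sigma_0+2^m\sum_{l=1}^m|w_l-\sigma_l|\Big),$$
is finite, positively homogeneous and $2^m$-Lipschitz in the $\ell^1$ norm. It satisfies $\psi(\sigma_1,\dots,\sigma_m)=\sigma_0$ on $\Sigma$. Consider the controller
$$u_k=k_0\,\psi(y_{k-1},\dots,y_{k-m}),\qquad k_0=\frac1{4mc_0},\quad c_0=2\gamma(m2^m+1).\tag{24}$$

**Theorem 3.** *The controller (24) globally asymptotically stabilizes every minimal NI plant (1) of order at most $n$ with $G(1)\le\gamma$.*

*Proof.* Choose coordinates with $P=I$. By Lemma 1, $\|A\|\le1$, $B=(I-A)C^T$ and $G(1)=CC^T$. The step response $C(I-A^t)C^T$ is bounded by $2\gamma$.

Let $k\ge m$. If the input were held at $u_{k-m}$ from time $k-m$ onward, the output would satisfy the recurrence given by $(z-1)\det(zI-A)$. It would therefore give an element of $\Sigma$. On $[k-m,k]$, the actual output differs from this output by at most $2\gamma\sum_{l=1}^{m-1}|v_{k-l}|$. Hence the prediction error $\varepsilon_k=u_k/k_0-y_k$ satisfies
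$$|\varepsilon_k|\le c_0\sum_{l=1}^{m-1}|v_{k-l}|.\tag{25}$$

We use the Lyapunov function of [5],
$$W_k=\frac12x_k^Tx_k+\frac{u_{k-1}^2}{2k_0}-u_{k-1}y_k .$$
It is positive definite in $(x_k,u_{k-1})$, because $k_0G(1)<1$. By (2),
$$W_{k+1}-W_k\le v_k\varepsilon_k-\frac{v_k^2}{2k_0}.$$
By (25), $\sum_{k=m}^T|v_k\varepsilon_k|\le mc_0\sum_{k=1}^Tv_k^2$. Therefore
$$W_{T+1}+\frac1{4k_0}\sum_{k=m}^Tv_k^2\le W_m+\frac1{4k_0}\sum_{k=1}^{m-1}v_k^2 .$$
The right side is bounded by a constant times the squared norm of the initial plant and controller state. This proves Lyapunov stability and shows that $v_k\to0$.

Then $\varepsilon_k\to0$ by (25), so $y_{k+1}-y_k\to0$. Observability, applied to the differenced system, gives $x_{k+1}-x_k\to0$. Hence $x_k-C^Tu_k\to0$ and $y_k-G(1)u_k\to0$. Since also $u_k-k_0y_k\to0$ and $k_0G(1)<1$, both $u_k$ and $x_k$ tend to zero. ∎

**Remark 1.** The controller (24) satisfies Definition 2, so Theorem 2 applies to it, and the resulting plant has order greater than $n$. On every sum of at most $n/2$ sinusoids, its output is exactly $k_0y_k$. No test with a fixed number of sinusoids can therefore establish Theorem 2.

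**Remark 2.** With $\varepsilon_k=0$, the same proof shows that the step-advanced law $u_k=k_0y_k$ stabilizes all minimal NI plants (1) with $G(1)\le\gamma$, of any order. Thus fading memory alone is no obstacle. The limitation arises when it is combined with strict causality.

## V. CONCLUSION AND FUTURE WORK

The order-independent guarantee of [5] does not survive the loss of the step advance, either for a HIGS between stable linear filters or for any time-invariant Lipschitz controller with exponentially fading memory. Every nonconstant controller in these classes sustains an oscillation in some damped structure of arbitrarily small DC gain. Once both the order and the DC gain are bounded, a finite-memory nonlinear predictor restores stability.

The proof of Theorem 2 is not constructive, and the least order of the offending plant in terms of the controller's memory remains to be determined. The theorem also does not address time-varying controllers, memory that fades more slowly than exponentially, or general networks of the discontinuous element (4).
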